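\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polynomials Are Optimal for Principal Component Projection\\ with Random Access and Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often the rows of a square matrix must be read to compute a principal component projection (PCP) in less memory than the principal components would occupy. An algorithm may choose rows adaptively, read them exactly, return to them at will, and compute without restriction between reads. We prove that, for an $n\times n$ matrix with threshold $\lambda$, relative gap $\gamma$ and accuracy $\epsilon$, every algorithm with $o(n^2)$ bits of memory needs $\Omega(n\gamma^{-1}\lambda^{-1/2}\log(1/\epsilon))$ row reads as $n\to\infty$. A single polynomial attains this bound, so neither ridge regression solvers nor sampling or sketching can improve on polynomials by more than a constant factor. We also obtain the tight bound for ridge regression, which answers a question of Sharan, Sidford and Valiant in the case of least squares. Both results follow from one theorem: on a Gaussian matrix, an algorithm that reads each row $p$ times on average has almost no correlation with orthogonal polynomials of degree much larger than $p$.
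\end{abstract}

\section{Introduction}

Given a data matrix $A$, a threshold $\lambda$ and a vector $\chi$, principal component projection (PCP) asks for $P_{(A,\lambda)}\chi$, the part of $\chi$ in the span of the eigenvectors of $A^\top A$ with eigenvalue at least $\lambda$. For an $n\times n$ matrix these eigenvectors can fill order $n^2$ words. Frostig, Musco, Musco and Sidford \cite{FMMS} showed that they need never be formed.

Their method and its successors start from the identity
\begin{equation}\label{eq:sign}
P_{(A,\lambda)}=\tfrac12\left(I+\mathrm{sgn}(r(A^\top A))\right),
\end{equation}
where $r$ changes sign at $\lambda$, and then approximate the sign function. In \cite{AL,FMMS,MMS} one takes $r(x)=(x-\lambda)/(x+\lambda)$, so that applying $r$ is a ridge regression. Jin and Sidford \cite{JS} use rational approximation and row sampling, which gives nearly linear time for sufficiently tall matrices. Farnham, Shen and Suter \cite{FSS} go the other way. They take for $r$ an optimized polynomial of degree one or two, and find it much faster than ridge regression on random square matrices. Their theoretical comparison rests on the working assumption that a ridge regression costs at least two products with $A^\top A$.

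We study the question behind that comparison: can any subroutine do substantially better than a polynomial? All the methods above work through the rows of $A$, and a product with $A^\top A$ is one pass over the rows. We therefore count row reads, and we leave the algorithm unrestricted except for its memory. Some restriction is needed, since an algorithm that stores $A$ reads each row once.

The published lower bounds that we know of do not reach this model. Bounds for matrix--vector queries \cite{BHSW,DEM,Shamir} hide part of the matrix from the algorithm, whereas here everything has been seen after one pass. Time--space tradeoffs that count outputs \cite{Abrahamson} give nothing beyond the input size once the output fits in memory. The bound of Dagan, Kur and Shamir \cite{DKS} concerns one pass. The bounds of \cite{OpenAI,SSV} concern a stream of new Gaussian samples, none of which can be revisited. Sharan, Sidford and Valiant \cite[Section 1.1]{SSV} posed the problem for regression on examples kept in read-only memory, and asked for any nontrivial separation from unbounded memory.

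We prove the following three results. The parameters are fixed while the dimension grows, and the memory is subquadratic in the dimension.
\begin{itemize}
\item Let $G$ be a $d\times d$ Gaussian matrix, let $\chi$ be a unit vector, and let $\phi_k$ be the orthonormal polynomial of degree $k$ for the limiting spectrum of $G^\top G$. The output $y$ of any algorithm with $pd$ row reads and $\|y\|\le1$ satisfies
\[
\E\ip{y}{\phi_k(G^\top G)\chi}^2\le \frac{(72p)^k}{k!}+o(1).
\]
This turns lower bounds on polynomial degree into lower bounds on row reads (Theorem~\ref{thm:main} and Corollary~\ref{cor:f}).
\item Ridge regression on $G$ with parameter $\mu$ takes $\Theta(d\mu^{-1/2}\log(1/\epsilon))$ row reads (Theorem~\ref{thm:ridge}).
\item PCP on $n\times n$ matrices takes $\Theta(n\gamma^{-1}\lambda^{-1/2}\log(1/\epsilon))$ row reads, and a polynomial attains the bound (Theorem~\ref{thm:pcp}).
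\end{itemize}

The proof borrows several ideas. Cutting a computation into windows and grouping inputs by the windows that read them comes from branching programs \cite{Ajtai,BSSV}. The induction is modeled on pointer chasing \cite{NW}. Hiding a small block of rows is akin to cell sampling, as used in \cite{CKL}, and the variance lower bound is in the spirit of work on the gap-Hamming problem \cite{CR,Vidick}. The link between walks and Chebyshev polynomials is classical; see \cite{FS}. Obtaining a linear solve from a kernel projection with one added coordinate is used in quantum algorithms \cite{Dalzell}. The main new step is Proposition~\ref{prop:key}. It shows that an algorithm cannot predict the inner product of a row with a newly formed vector, even if it has read that row before and chooses when to read it again.

Section~\ref{sec:prel} defines the model and reduces $\phi_k(G^\top G)\chi$ to a product of Gaussian blocks. Section~\ref{sec:fresh} divides this product into pieces according to when they become computable, and introduces fresh vectors. Section~\ref{sec:main} proves the correlation bound. Section~\ref{sec:pcp} applies it to ridge regression and PCP, and Section~\ref{sec:conclusion} discusses its scope.

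\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one(\cdot)$ for an indicator. The vector $v\one_B$ agrees with $v$ on the index set $B$ and vanishes elsewhere. The positive part of a symmetric matrix $X$ is $X_+$. Logarithms are natural, and $C$ denotes an absolute constant.

\subsection{Row-access algorithms}

\begin{definition}
A \emph{row-access algorithm} with $T$ reads and $S$ bits passes through states $s_0,\dots,s_T\in\{0,1\}^S$. At step $t$ it computes an index $i_t$ from $s_{t-1}$, receives row $i_t$ of the input matrix exactly, and computes $s_t$ from $s_{t-1}$ and that row. Its output is computed from $s_T$. These computations are arbitrary Borel maps. They and $s_0$ may depend on $t$, on $\chi$, on the parameters, and on a random seed independent of the matrix.
\end{definition}

We prove the lower bound for PCP under the promise of a spectral gap, which only makes the problem easier.

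\begin{definition}
An algorithm \emph{solves $(\lambda,\gamma,\epsilon)$-PCP in dimension $n$} if the following holds. For every unit vector $\chi$ and every $A\in\R^{n\times n}$ such that the eigenvalues of $A^\top A$ lie in $[0,(1-\gamma)\lambda]\cup[(1+\gamma)\lambda,1]$, its output is within $\epsilon$ of $P_{(A,\lambda)}\chi$ with probability at least $2/3$.
\end{definition}

\subsection{Gaussian matrices and their orthogonal polynomials}

Let $d=2m$, let $G\in\R^{d\times d}$ have independent $N(0,1/d)$ entries, and put $M=G^\top G$. Limits are taken along any sequence of even $d\to\infty$. Let $\nu$ be the Marchenko--Pastur law, with density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $[0,4]$. By the Marchenko--Pastur theorem \cite{MS} and rotational invariance,
\begin{equation}\label{eq:mp}
\chi^\top f(M)\chi\to\int f\,d\nu
\end{equation}
in probability and in expectation. Here $\chi$ is any deterministic unit vector, and $f$ is a polynomial or a bounded continuous function on $[0,\infty)$.

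The orthonormal polynomials of $\nu$ are monic, and are given by
\[
\phi_0=1,\qquad \phi_1=x-1,\qquad \phi_{k+1}=(x-2)\phi_k-\phi_{k-1}.
\]
Their generating function is $\sum_k\phi_k(x)t^k=(1+t)/(1-(x-2)t+t^2)$. Setting $t=-\rho$ gives, for $\mu>0$,
\begin{equation}\label{eq:resolvent}
\frac1{x+\mu}=\frac{\rho}{1-\rho}\sum_{k\ge0}(-\rho)^k\phi_k(x),
\qquad\text{where }\rho\in(0,1)\text{ and }\rho^{-1/2}-\rho^{1/2}=\sqrt\mu .
\end{equation}

\subsection{Reduction to a product of blocks}

A \emph{coloring} gives half the rows color $0$ and half color $1$, and does the same for the columns, with column $1$ colored $0$. Colors are read modulo $2$. Split row $i$ of $\sqrt d\,G$ into the part $h_i$ in the columns of its own color and the remaining part $g_i$. These are independent standard Gaussian vectors in $m$-dimensional coordinate subspaces of $\R^d$. Define
\[
K_{il}=\frac{\ip{g_i}{h_l}}{m},\qquad
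\Phi(v)=\frac1m\sum_l v(l)h_l,\qquad
u_1(i)=\ip{g_i}{e_1},\qquad u_j=K^{j-1}u_1 .
\]
Then $K_{il}=0$ when $i$ and $l$ have the same color, and $u_j$ is supported on the rows of color $j$.

\begin{lemma}\label{lem:color}
Fix $k\ge1$, and let $y$ be any function of $G$ with $\|y\|\le1$. Then
\[
\limsup\E\ip{y}{\phi_k(M)e_1}^2\le 4^k\limsup\max_{\mathrm{colorings}}\E\ip{y}{\Phi(u_k)}^2 .
\]
\end{lemma}

\begin{proof}
A walk is a sequence $c_0=1,r_1,c_1,\dots,r_k,c_k$ of columns and rows. Its term is the vector $e_{c_k}\prod_jG_{r_jc_{j-1}}G_{r_jc_j}$, and $M^ke_1$ is the sum of all terms. Let $Z$ be the sum over self-avoiding walks, those that repeat no row and no column.

The term of a self-avoiding walk contains $2k$ distinct entries of $G$. Every shorter walk from column $1$, and every other walk of the same length, misses one of these entries, so the two terms are orthogonal in $L^2$. Since $\phi_k$ is monic, $\E\ip{\phi_k(M)e_1}{Z}=\E\|Z\|^2\to1$. Also $\E\|\phi_k(M)e_1\|^2\to1$ by \eqref{eq:mp}. Hence $\E\|\phi_k(M)e_1-Z\|^2\to0$.

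Given a coloring, call a walk alternating if $r_j$ and $c_j$ have color $j$ for all $j$. Let $Y$ be the sum over alternating walks, and let $Z'$ be the sum over those that are also self-avoiding. By definition $Y=2^{-k}\Phi(u_k)$, and as before $\E\ip{Y}{Z'}=\E\|Z'\|^2\to4^{-k}$.

We have $Y=X_{2k}\cdots X_1e_1$, where the $X_j$ run periodically through four independent $m\times m$ matrices with $N(0,1/d)$ entries. By symmetry among the columns of color $0$,
\[
\E\|Y\|^2=\E\,m^{-1}\mathrm{tr}(X_1^\top\cdots X_{2k}^\top X_{2k}\cdots X_1).
\]
In Wick's formula for this trace, only noncrossing pairings that match each factor with a transposed copy survive in the limit \cite{MS}. The nested pairing is the only one, so $\E\|Y\|^2\to4^{-k}$. Thus $\E\|Y-Z'\|^2\to0$.

Under a uniformly random coloring, every self-avoiding walk is alternating with the same probability $q_d\to4^{-k}$. So $Z$ is the average of $Z'/q_d$ over colorings, and Jensen's inequality gives the claim.
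\end{proof}

From now on we fix a coloring for each $d$. We need the following estimates.

\begin{lemma}\label{lem:gauss}
Fix $\delta\in(0,1)$. Outside an event of probability $O(d^{-q})$ for every $q$, the following hold.
\begin{itemize}
\item[(i)] For each color, the matrices with rows $g_i$ and with rows $h_i$ have norm at most $3\sqrt m$. Hence $\|K\|\le9$, and $\|\Phi(v)\|^2\le9\|v\|^2/m$ for all $v$.
\item[(ii)] $\sum_{i\in R}K_{il}^2\le C\sqrt{|R|/d}$ for every $l$ and every set $R$.
\item[(iii)] Every principal submatrix of $K$ of order at most $\lceil\delta d\rceil$ has norm at most $C\sqrt{\delta\log(e/\delta)}$.
\end{itemize}
Moreover, let $\Xi_{il}=K_{il}^2-\|h_l\|^2/m^2$, where $l$ ranges over one color and $i$ over the other. Then $\E\|\Xi\|^4=O(1/d)$.
\end{lemma}

\begin{proof}
Part (i) is the usual bound for a Gaussian matrix \cite{Vershynin}. Now condition on $h=(h_l)_l$ satisfying (i). The nonzero entries in a column of $K$ are independent Gaussians of variance at most $9/m$. Hence $\sum_iK_{il}^4\le C/m$ with the stated probability, and (ii) follows by Cauchy--Schwarz. For unit vectors $a,b$, the variable $a^\top Kb$ is a centered Gaussian of variance at most $9/m$. A union bound over supports and $1/4$-nets, with $\exp(C\delta d\log(e/\delta))$ cases, gives (iii).

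For the last claim, $\|\Xi\|^4\le\sum_{i,i'}\ip{\Xi_{i\cdot}}{\Xi_{i'\cdot}}^2$. Each entry of $\Xi$ is $O(1/m)$ in $L^4$, so the terms with $i=i'$ contribute $O(1/m)$. Given $h$, the rows of $\Xi$ are independent and centered, with covariance matrix $(2\ip{h_l}{h_{l'}}^2/m^4)_{l,l'}$. Each term with $i\ne i'$ therefore has expectation $4m^{-8}\sum_{l,l'}\E\ip{h_l}{h_{l'}}^4=O(m^{-3})$.
\end{proof}

The random variables to which we apply (i)--(iii) have moments bounded by powers of $d$. The exceptional event thus changes their expectations by $o(1)$, and we use (i)--(iii) inside expectations without further comment.

\section{Fresh Vectors for Row-Access Algorithms}\label{sec:fresh}

In this section we run an auxiliary iteration alongside an arbitrary algorithm. It uses the rows that the algorithm reads to build $u_1,\dots,u_k$ piece by piece. We then define what it means for a piece to be unpredictable when it is formed.

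Fix $p>0$ and $k\ge1$. For each $d$, consider a deterministic row-access algorithm on $G$ with at most $pd$ reads and $S=o(d^2)$ bits. Fix also an integer $L\ge1$ and a number $\delta<1$ with $1/\delta$ an integer. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $p,k,L,\delta$.

\subsection{Windows and transcripts}

Divide the reads into \emph{windows} of $\ell=\lceil\delta d\rceil$ consecutive steps, padding the computation to $W_0=\lceil p/\delta\rceil$ windows. Then append $k$ passes over all rows, each made of $1/\delta$ windows. The added reads leave the state unchanged. There are now $W=W_0+k/\delta$ windows, and $\delta W\le p+k+1$.

Let $R_w$ be the set of rows read in window $w$. The \emph{history} of row $i$ before window $w$ is $\theta_w(i)=\{s<w:i\in R_s\}$. For $\theta\subseteq\{1,\dots,w-1\}$ and $w'>w$, put
\begin{align*}
B_{j,w,\theta}&=\{l\text{ of color }j:\ \theta_w(l)=\theta\},\\
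D_{j,w,\theta}&=\{i\text{ of color }j+1:\ \theta_w(i)\cap\theta=\emptyset,\ |\theta_w(i)|<L\},\\
F_{w,w'}&=R_{w'}\setminus(R_w\cup\dots\cup R_{w'-1}).
\end{align*}
Let $[x]$ be a nearest point to $x$ with coordinates in $d^{-2}\mathbb Z$ if $\|x\|\le d$, and let $[x]=0$ otherwise.

Define $v_{1,w}(i)=u_1(i)$ if $w$ is the first window that reads $i$, and $v_{1,w}(i)=0$ otherwise. For $1\le j<k$, define recursively
\begin{equation}\label{eq:pieces}
x_{j,w,\theta}=\big[\Phi(v_{j,w}\one_{B_{j,w,\theta}})\big],\qquad
v_{j+1,w'}(i)=\sum_{w<w'}\sum_\theta\ip{g_i}{x_{j,w,\theta}}\,\one(i\in D_{j,w,\theta}\cap F_{w,w'}).
\end{equation}
Thus a vector formed in window $w$ is multiplied by row $i$ when that row is next read. The recursion omits pairs of rows that have shared a window, and rows that have been read too often.

The vector $v_{j,w}$ is supported on rows $i\in R_w$ of color $j$ with $|\theta_w(i)|<L$. By Lemma~\ref{lem:gauss}(i) and induction, $\|v_{j,w}\|=O(\sqrt d)$ and $\|x_{j,w,\theta}\|=O(1)$. In particular, each rounding error has norm at most $d^{-3/2}$.

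The \emph{transcript} $\Pi_w$ records, for each window $s\le w$, the state at its end, the set $R_s$, and all the vectors $[v_{j,s}]$ and $x_{j,s,\theta}$. It has $\exp(o(d^2))$ possible values. The record of window $w$ is a function of $\Pi_{w-1}$ and the rows read in that window.

For a set $B$, write $g_B=(g_i)_{i\in B}$. If $B$ is determined by $\Pi_{w-1}$ and $0\le t\le\ell$, define the $\sigma$-algebra
\[
\F^{w,B}_t=\sigma\big(\Pi_{w-1},\ h,\ g_{B^c},\ \text{the rows read in the first $t$ steps of window $w$}\big).
\]
Random index sets are interpreted separately on each of the finitely many values of the transcript.

\begin{lemma}\label{lem:transcript}
Let $B$ and $D$ be disjoint sets determined by $\Pi_{w-1}$.
\begin{itemize}
\item[(i)] If none of $R_1,\dots,R_{w-1}$ meets both $B$ and $D$, then $g_B$ and $g_D$ are independent given $\F_0^{w,B\cup D}$.
\item[(ii)] The law of $g_B$ given $\F_0^{w,B}$ has expected relative entropy $o(d^2)$ with respect to the standard Gaussian law.
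\end{itemize}
\end{lemma}

\begin{proof}
Fix a value $\pi$ of $\Pi_{w-1}$. The indicator of $\{\Pi_{w-1}=\pi\}$ is a product over $s<w$. The factor for $s$ checks that window $s$, started from the recorded data, reads exactly $R_s$ and produces its record. It depends only on the rows in $R_s$. No factor involves both $g_B$ and $g_D$, which proves (i).

For (ii), let $q_\pi$ be the probability of $\{\Pi_{w-1}=\pi\}$ given $h$ and $g_{B(\pi)^c}$. On this event the conditional law is the Gaussian law restricted to a set of measure $q_\pi$, so its relative entropy is $\log(1/q_\pi)$. Since $\E[\one(\Pi_{w-1}=\pi)/q_\pi]\le1$, Jensen's inequality bounds the expected relative entropy by the logarithm of the number of values $\pi$.
\end{proof}

\subsection{Fresh vectors}

Let $v$ be supported on $R_w$, and let $B$ be a set of rows. If step $t$ of window $w$ is the first read of a row $i\in B$ in that window, put $\xi_t(v,B)=v(i)$. Otherwise put $\xi_t(v,B)=0$.

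\begin{definition}
A random vector $v$, supported on a fixed color, is \emph{fresh in window $w$} if
\begin{itemize}
\item[(F1)] $v(i)=\ip{g_i}{z_i}\one(i\in R_w)$, for vectors $z_i$ determined by $\Pi_{w-1}$;
\item[(F2)] $\lim_{\Lambda\to\infty}\limsup_d\, d^{-1}\E\sum_iv(i)^2\one(|v(i)|>\Lambda)=0$;
\item[(F3)] $\E\sum_t\E[\xi_t(v,B)\mid\F^{w,B}_{t-1}]^2=o(d)$ for every choice of sets $B$ determined by $\Pi_{w-1}$.
\end{itemize}
\end{definition}

A sum of boundedly many fresh vectors with the same color and window is fresh. The next lemma collects the consequences of freshness that we use.

\begin{lemma}\label{lem:fresh}
Let $v$ be fresh in window $w$, and let $B$ be determined by $\Pi_{w-1}$.
\begin{itemize}
\item[(i)] For every $\eta>0$ there are a constant $\Lambda$ and a vector $\tilde v$ with entries bounded by $\Lambda$, supported on the rows of $B\cap R_w$ of the same color as $v$, such that $\xi_t(\tilde v,B)$ is a martingale difference sequence for $\F_t^{w,B}$ and $\limsup d^{-1}\E\|v\one_B-\tilde v\|^2\le\eta$.
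\item[(ii)] If $a$ is determined by $\Pi_{w-1}$ and $\|a\|=O(1)$, then $\E\ip{a}{\Phi(v\one_B)}^2\to0$.
\item[(iii)] Suppose that $v_{j,1},\dots,v_{j,W}$ are fresh in their windows. Let $J_w$ be matrices of norm $O(1)$ determined by $\Pi_{w-1}$, $h$ and the $g_i$ of color $j+1$. Then
\[
\E\Big\|\sum_wJ_wv_{j,w}\Big\|^2=\sum_w\E\sum_lv_{j,w}(l)^2\|J_we_l\|^2+o(d).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), clip $\xi_t(v,B)$ to $[-\Lambda/2,\Lambda/2]$ and subtract its mean given $\F^{w,B}_{t-1}$. The result is adapted by (F1). By (F2) and (F3), it has the required accuracy when $\Lambda$ is large.

For (ii), orthogonality of martingale differences gives $\E\ip{a}{\Phi(\tilde v)}^2\le\Lambda^2m^{-2}\E\sum_l\ip{a}{h_l}^2\to0$. Replacing $\tilde v$ by $v\one_B$ costs $O(\sqrt\eta)$ in $L^2$, and $\eta$ is arbitrary.

For (iii), apply (i) with $B$ the set of all rows of color $j$. Then $J_w$ is $\F_0^{w,B}$-measurable, so $\E\|J_w\tilde v_{j,w}\|^2=\E\sum_l\tilde v_{j,w}(l)^2\|J_we_l\|^2$. For $s<w$ the vector $J_s[v_{j,s}]$ is also $\F_0^{w,B}$-measurable, so $\E\ip{J_s[v_{j,s}]}{J_w\tilde v_{j,w}}=0$. Removing the tildes and the rounding costs $O(\sqrt\eta\,d)+o(d)$.
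\end{proof}

\section{Row-Access Algorithms as Low-Degree Polynomials}\label{sec:main}

We show in Subsection~\ref{sub:key} that the recursion \eqref{eq:pieces} preserves freshness. In Subsection~\ref{sub:size} we bound the pieces formed before the algorithm stops, and the terms that \eqref{eq:pieces} omits. Subsection~\ref{sub:bound} combines these estimates.

\subsection{The Propagation of Freshness}\label{sub:key}

The difficulty is that the algorithm knows $x$ when it chooses its next rows. It might use its memory to steer toward rows for which $\ip{g_i}{x}$ has a known sign. We exclude this by comparing two estimates. The second moment of $\ip{g_i}{x}$ is on average $\|x\|^2$. Its conditional variance just before the read is on average at least that large. This leaves no room for a conditional mean.

\begin{proposition}\label{prop:key}
Let $j<k$ and $w<w'$, and suppose that $v=v_{j,w}$ is fresh in window $w$. Fix $\theta$, and write $B$, $D$, $x$ for $B_{j,w,\theta}$, $D_{j,w,\theta}$, $x_{j,w,\theta}$. Let $D'=D\setminus(R_w\cup\dots\cup R_{w'-1})$.
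\begin{itemize}
\item[(i)] The vector $v'(i)=\ip{g_i}{x}\one(i\in D'\cap R_{w'})$ is fresh in window $w'$.
\item[(ii)] If the vectors $z_i$ are determined by $\Pi_{w'-1}$ and $\E\sum_i(\|z_i\|^2+\ip{g_i}{z_i}^2)=O(d)$, then
\[
\E\sum_{i\in D'\cap R_{w'}}\big(\ip{g_i}{x}\ip{g_i}{z_i}-\ip{x}{z_i}\big)=o(d).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Property (F1) is clear. For (F3), fix a set $B'$ determined by $\Pi_{w'-1}$. Replacing $B'$ by $B'\cap D'$ leaves $\xi_t(v',B')$ unchanged and enlarges the $\sigma$-algebras, so we may assume $B'\subseteq D'$. For (ii), take $B'=D'$. We identify the space containing $x$ and the $g_i$, $i\in D$, with $\R^m$, and project the $z_i$ onto it.

Start from $\F_0=\F_0^{w,B\cup D}$ and read rows by the following procedure. Run windows $w,\dots,w'-1$. Then read all rows outside $B'$, padding this stage to $d$ steps with idle steps. Then run window $w'$, and finally read all rows. Let $\F_t$ be generated by $\F_0$ and the first $t$ steps, and let $\tau_i$ be the first step that reads row $i$.

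Each choice of the procedure depends only on earlier reads, so $\{\tau_i=t\}\in\F_{t-1}$. During window $w$ the filtration is $\F^{w,B\cup D}$, and during window $w'$ it contains $\F^{w',B'}$. By Lemma~\ref{lem:transcript}(i), $g_B$ and $g_D$ are independent given $\F_0$. They stay independent given each $\F_t$, because a step conditions on a part of at most one of them.

\medskip\noindent\emph{Step 1: a martingale close to $x$.}
Fix $\eta>0$. Take $\tilde v$ and $\Lambda$ from Lemma~\ref{lem:fresh}(i), applied to the set $B\cup D$. Since $D$ has the other color, $\tilde v$ is supported on $B\cap R_w$. Put
\[
x_t=\frac1m\sum_{l:\,\tau_l\le t}\tilde v(l)h_l,\qquad \tilde x=\Phi(\tilde v).
\]
By the conditional independence, $x_t$ is a martingale even for the filtration $\F_t\vee\sigma(g_D)$.

Suppose that $h$ satisfies Lemma~\ref{lem:gauss}(i). Then $\|x_t\|\le3\Lambda$. Let $a$ be a unit vector determined by $\F_0$ and $g_D$. The increments of $\ip{a}{x_t}$ have the predictable bounds $\Lambda|\ip{a}{h_l}|/m$, whose squares sum to at most $9\Lambda^2/m$. Azuma's inequality gives
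\begin{equation}\label{eq:azuma}
\Pr\Big(\max_t|\ip{a}{x_t}|>r\ \Big|\ \F_0,g_D\Big)\le2\exp\Big(-\frac{r^2d}{36\Lambda^2}\Big).
\end{equation}
Taking $a=g_i/\|g_i\|$ shows that $\E\sum_{i\in D}\ip{g_i}{\tilde x}^4\le C\Lambda^4d$. Also
\begin{equation}\label{eq:close}
\limsup d^{-1}\E\sum_{i\in D}\big(\ip{g_i}{x-\tilde x}^2+\|x-\tilde x\|^2\big)\le C\eta .
\end{equation}
As $\eta$ is arbitrary, these two bounds prove (F2). By \eqref{eq:close}, it remains to prove (F3) and (ii) with $\tilde x$ in place of $x$, for fixed $\eta$ and $\Lambda$.

\medskip\noindent\emph{Step 2: the second moment.}
For $i\in D$ let $\zeta_i=x_{\tau_i-1}=x_{\tau_i}$. This equals $\tilde x$ when $i\in D'$. Optional stopping in the filtration $\F_t\vee\sigma(g_D)$ gives
\begin{equation}\label{eq:second}
\E\sum_{i\in D}\big(\ip{g_i}{\zeta_i}^2-\|\zeta_i\|^2\big)
=\E\sum_{i\in D}\sum_{l\in B}\one(\tau_l<\tau_i)\,\Xi_{il}\,\tilde v(l)^2=o(d).
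\end{equation}
To see the last estimate, split the time axis dyadically. This writes the mask $\one(\tau_l<\tau_i)$ as a sum of $O(\log d)$ block-diagonal masks, none of which increases the spectral norm. The double sum is therefore $O(\Lambda^2d\,\|\Xi\|\log d)$, and $\E\|\Xi\|=O(d^{-1/4})$ by Lemma~\ref{lem:gauss}.

\medskip\noindent\emph{Step 3: the law of a row just before it is read.}
Fix a small $r>0$ and put $\beta=r^2/(100\Lambda^2)$. Using only $\Pi_{w-1}$, partition $D$ into at most $\lceil1/\beta\rceil$ blocks of size at most $\beta d$. For $i$ in a block $U$, let
\[
\mathcal V_i=\F_{\tau_i-1}\vee\sigma(g_{U^c}),\qquad V_i=\{l\in U:\tau_l<\tau_i\},
\]
and let $\pi_i$ be the law of $g_i$ given $\mathcal V_i$.

For $V\subseteq U\setminus\{i\}$, the event $\{V_i=V\}$ is determined by $\F_0$, $g_{U^c}$ and $g_V$. Indeed, one runs the procedure until it first asks for a row of $U\setminus V$. On this event the same data generate $\mathcal V_i$. Since $g_B$ is conditionally independent of $g_D$, it follows that
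\begin{equation}\label{eq:list}
\pi_i=\pi_{i,V_i},\qquad\text{where $\pi_{i,V}$ is the law of $g_i$ given $\F_0$, $g_{D\setminus U}$ and $g_V$.}
\end{equation}
So $\pi_i$ belongs to a list of at most $2^{\beta d}$ laws, and this list is determined by $\F_0$ and $g_D$.

Let $\mathrm{KL}(\pi)$ denote relative entropy with respect to the standard Gaussian law. Let $f_V$ be the density of $g_V$ given $\F_0^{w,U}$, also with respect to the standard Gaussian law. Then $\pi_{i,V}$ has density $f_{V\cup\{i\}}/f_V$. Along the order of reading these ratios telescope to $f_U$. By Lemma~\ref{lem:transcript}(ii),
\begin{equation}\label{eq:chain}
\E\sum_{i\in D}\mathrm{KL}(\pi_i)=\sum_U\E\log f_U(g_U)=o(d^2).
\end{equation}

\medskip\noindent\emph{Step 4: the conditional variance.}
Let $b_i$ and $\Sigma_i$ be the mean and covariance of $\pi_i$, and put $Q_i=(I-\Sigma_i)_+$. A Gaussian maximizes entropy for a given covariance, so
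\[
\mathrm{KL}(\pi_i)\ge\tfrac12\mathrm{tr}(\Sigma_i-I-\log\Sigma_i)\ge\tfrac14\|Q_i\|_F^2 .
\]
Let $H_i$ be spanned by the eigenvectors of $Q_i$ with eigenvalue above $r$. Then $\dim H_i\le4\,\mathrm{KL}(\pi_i)/r^2$. By \eqref{eq:chain}, the expected number of $i$ with $\dim H_i>\beta d$ is $o(d)$.

By \eqref{eq:list}, $H_i$ is one of at most $2^{\beta d}$ subspaces determined by $\F_0$ and $g_D$. For each of them of dimension at most $\beta d$, take a $1/2$-net of its unit sphere with at most $5^{\beta d}$ points. A union bound with \eqref{eq:azuma} gives, uniformly in $i$,
\[
\Pr\big(i\in D,\ \dim H_i\le\beta d,\ \|\mathrm{proj}_{H_i}\zeta_i\|>2r\big)
\le2\cdot10^{\beta d}e^{-r^2d/(36\Lambda^2)}+o(1)=o(1).
\]
Since $0\preceq Q_i\preceq I$ and $\|\zeta_i\|\le3\Lambda$, we conclude that
\begin{equation}\label{eq:Q}
\limsup d^{-1}\E\sum_{i\in D}\zeta_i^\top Q_i\zeta_i\le9\Lambda^2r+4r^2 .
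\end{equation}

\medskip\noindent\emph{Step 5: comparison.}
Let $\Gamma_i=\Sigma_i+b_ib_i^\top$ and $N_i=b_ib_i^\top+(\Sigma_i-I)_+$. Then
\[
\Gamma_i-I=N_i-Q_i,\qquad b_ib_i^\top\preceq N_i\preceq\Gamma_i .
\]
The vector $\zeta_i$ is $\mathcal V_i$-measurable, so the left side of \eqref{eq:second} equals $\E\sum_{i\in D}\zeta_i^\top(N_i-Q_i)\zeta_i$. Hence \eqref{eq:Q} also holds with $N_i$ in place of $Q_i$. By Jensen's inequality,
\[
\limsup d^{-1}\E\sum_{i\in D}\E[\ip{g_i}{\zeta_i}\mid\F_{\tau_i-1}]^2
\le\limsup d^{-1}\E\sum_{i\in D}\ip{b_i}{\zeta_i}^2\le9\Lambda^2r+4r^2 .
\]
The left side does not depend on $r$, so it is zero. The procedure first reads the rows of $B'\cap R_{w'}$ in window $w'$, where its filtration contains $\F^{w',B'}$. This proves (F3).

For (ii), the event $\{i\in D'\cap R_{w'}\}$ belongs to $\F_{\tau_i-1}$, and $z_i$ is $\F_{\tau_i-1}$-measurable on it. With $\tilde x$ in place of $x$, the expectation in (ii) thus equals
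\[
\E\sum_{i\in D'\cap R_{w'}}z_i^\top(N_i-Q_i)\zeta_i .
\]
Apply Cauchy--Schwarz to each of the two positive semidefinite forms, and use $N_i\preceq\Gamma_i$ and $Q_i\preceq I$ in the factors involving $z_i$. The result is $O(d)(9\Lambda^2r+4r^2+o(1))^{1/2}$, with an implied constant independent of $r$. Letting $r\to0$ proves (ii).
\end{proof}

\subsection{The Size of the Pieces}\label{sub:size}

Put $a_{j,w}=\limsup m^{-1}\E\|v_{j,w}\|^2$. A window contains only a fraction $\delta$ of the rows, and this limits how much can pass from one level to the next.

\begin{proposition}\label{prop:size}
Every $v_{j,w}$ is fresh in window $w$. For $j\le k$ and $W'\le W$,
\[
\sum_{w\le W'}a_{j,w}\le\frac{(18\delta W')^j}{9\,j!}.
\]
\end{proposition}

\begin{proof}
The factorization in the proof of Lemma~\ref{lem:transcript} does not involve rows that have never been read. So if step $t$ of window $w$ reads a row $i\in B$ for the first time in the whole computation, then $g_i$ is standard Gaussian given $\F^{w,B}_{t-1}$. It follows that $v_{1,w}$ is fresh and that $\E\|v_{1,w}\|^2\le\ell$. Thus $a_{1,w}\le2\delta$. Freshness at higher levels follows from \eqref{eq:pieces} and Proposition~\ref{prop:key}(i) by induction.

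Write $v_{j+1,w'}(i)=\ip{g_i}{z_i}\one(i\in R_{w'})$ with $z_i=\sum_{w<w'}z_{i,w}$. Here $z_{i,w}$ is the sum of the $x_{j,w,\theta}$ for which $i\in D_{j,w,\theta}\setminus(R_w\cup\dots\cup R_{w'-1})$. Summing Proposition~\ref{prop:key}(ii) over $w$ and $\theta$ gives
\[
\E\|v_{j+1,w'}\|^2=\E\sum_{i\in R_{w'}}\|z_i\|^2+o(d).
\]
By Lemma~\ref{lem:fresh}(ii), $\E|\ip{x_{j,s,\theta}}{x_{j,w,\theta'}}|\to0$ whenever $s<w$. There are boundedly many such pairs, so we may replace $\|z_i\|^2$ by $\sum_w\|z_{i,w}\|^2$. Up to rounding, $z_{i,w}$ is the image under $\Phi$ of a restriction of $v_{j,w}$. Hence $\|z_{i,w}\|^2\le9\|v_{j,w}\|^2/m+o(1)$. Since $|R_{w'}|\le\ell$ and $\ell/m\to2\delta$,
\[
a_{j+1,w'}\le18\delta\sum_{w<w'}a_{j,w}.
\]
Induction gives $a_{j,w}\le\frac19(18\delta)^j\binom{w-1}{j-1}$, and summing over $w$ finishes the proof.
\end{proof}

Next we check that the pieces add up to almost all of $u_k$. Write $\bar v_j=\sum_wv_{j,w}$.

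\begin{proposition}\label{prop:error}
There is a constant $C_{p,k}$, independent of $L$ and $\delta$, such that
\[
\limsup m^{-1}\E\|u_k-\bar v_k\|^2\le C_{p,k}\Big(\sqrt{L\delta+1/L}+L4^L\delta\log(e/\delta)\Big).
\]
\end{proposition}

\begin{proof}
Let $K^w_{il}=K_{il}$ if $\theta_w(i)\cap\theta_w(l)=\emptyset$ and $|\theta_w(i)|<L$, and let $K^w_{il}=0$ otherwise. This matrix is a sum of boundedly many submatrices of $K$, so it has norm $O(1)$.

Because of the appended passes, $\bar v_1=u_1$, and by induction $v_{j,w}=0$ for $w>W_0+j/\delta$. For $j<k$ and $w\le W_0+j/\delta$, the sets $F_{w,w'}$ with $w'>w$ partition the complement of $R_w$. Therefore, up to rounding,
\begin{equation}\label{eq:omitted}
K\bar v_j-\bar v_{j+1}=\sum_w(K-K^w)v_{j,w}+\sum_w(K^wv_{j,w})\one_{R_w}.
\end{equation}

For the first sum, apply Lemma~\ref{lem:fresh}(iii), with $J_w$ consisting of the columns of $K-K^w$ of color $j$. If $v_{j,w}(l)\ne0$, then at most $L\ell$ rows have shared an earlier window with $l$. At most $W\ell/L$ rows have a history of size $L$ or more. By Lemma~\ref{lem:gauss}(ii), the mean square of the first sum is at most
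\[
C\sqrt{L\delta+\delta W/L}\,\sum_w\E\|v_{j,w}\|^2+o(d).
\]

For the second sum, use the identity
\[
\one(\theta\cap\theta'=\emptyset)=\sum_\sigma(-1)^{|\sigma|}\one(\sigma\subseteq\theta)\one(\sigma\subseteq\theta'),
\]
where $\sigma$ ranges over sets of windows. Each history involved has at most $2^L$ subsets. By Cauchy--Schwarz and Lemma~\ref{lem:gauss}(iii),
\[
\|(K^wv_{j,w})\one_{R_w}\|\le C2^L\sqrt{\delta\log(e/\delta)}\,\|v_{j,w}\|.
\]
Each coordinate is nonzero in at most $L$ of these vectors. So the squared norm of the second sum is at most $CL4^L\delta\log(e/\delta)\sum_w\|v_{j,w}\|^2$.

By Proposition~\ref{prop:size} and $\delta W\le p+k+1$, the sum $\sum_wa_{j,w}$ is bounded in terms of $p$ and $k$ alone. The claim now follows from \eqref{eq:omitted}, the bound $\|K\|\le9$, and the identity $u_k-\bar v_k=\sum_{j<k}K^{k-1-j}(K\bar v_j-\bar v_{j+1})$.
\end{proof}

\subsection{The Correlation Bound}\label{sub:bound}

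We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Fix $p>0$ and $k\ge1$. For a sequence of even $d\to\infty$, let $\chi\in\R^d$ be a unit vector. Let $y$, with $\|y\|\le1$, be the output on $G$ of a randomized row-access algorithm with at most $pd$ reads and $o(d^2)$ bits. Then
\[
\limsup\E\ip{y}{\phi_k(G^\top G)\chi}^2\le\frac{(72p)^k}{k!}.
\]
\end{theorem}

\begin{proof}
By fixing a seed that does at least as well as the average, we may assume that the algorithm is deterministic. By applying a fixed orthogonal map to every row and to the output, we may assume that $\chi=e_1$. Choose the colorings that attain the maximum in Lemma~\ref{lem:color}, and write
\[
\Phi(u_k)=\Phi\Big(\sum_{w\le W_0}v_{k,w}\Big)+\sum_{w>W_0}\Phi(v_{k,w})+\Phi(u_k-\bar v_k).
\]
Apply Lemma~\ref{lem:fresh}(iii) with $J_w=I$ for $w\le W_0$ and $J_w=0$ otherwise. Together with Proposition~\ref{prop:size}, it shows that the first term has limiting mean square at most
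\[
9\sum_{w\le W_0}a_{k,w}\le\frac{(18(p+\delta))^k}{k!}.
\]
The output $y$ is determined by $\Pi_{W_0}$. By Lemma~\ref{lem:fresh}(ii), its inner product with the second term tends to zero in $L^2$. By Proposition~\ref{prop:error}, the limiting mean square of the third term tends to zero when first $\delta\to0$ and then $L\to\infty$.

The quantity $\ip{y}{\Phi(u_k)}$ does not depend on $\delta$ or $L$. Hence $\limsup\E\ip{y}{\Phi(u_k)}^2\le(18p)^k/k!$, and Lemma~\ref{lem:color} completes the proof.
\end{proof}

The theorem applies to matrix functions in general. Let $\mathrm{err}_q(f)$ be the distance in $L^2(\nu)$ from $f$ to the polynomials of degree less than $q$.

\begin{corollary}\label{cor:f}
In the setting of Theorem~\ref{thm:main}, let $f$ be bounded and continuous on $[0,\infty)$. Suppose that $\|y-f(M)\chi\|\le\epsilon+o(1)$ with probability at least $1/3-o(1)$. Then for every integer $q\ge1$,
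\[
\mathrm{err}_q(f)\le\epsilon+\Big(3\sum_{k\ge q}\frac{(72p)^k}{k!}\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
Let $f_k=\int f\phi_k\,d\nu$ and $Z_k=\phi_k(M)\chi$, and fix $q'\ge q$. We have $\|M\|\le9$ with probability tending to one. So by \eqref{eq:mp}, $\ip{Z_k}{Z_{k'}}\to\one(k=k')$ and $\ip{f(M)\chi}{Z_k}\to f_k$ in probability. Hence, with probability at least $1/3-o(1)$,
\[
\Big(\sum_{k=q}^{q'}\ip{y}{Z_k}^2\Big)^{1/2}\ge\Big(\sum_{k=q}^{q'}f_k^2\Big)^{1/2}-\epsilon-o(1).
\]
Compare the mean square of the left side with Theorem~\ref{thm:main}, and let $q'\to\infty$.
\end{proof}

\section{Ridge Regression and Polynomials in PCP}\label{sec:pcp}

We return to the comparison made in \cite{FSS}. We first determine the cost of a ridge regression. We then reverse the reduction of \cite{FMMS}, and obtain a ridge regression with parameter of order $\gamma^2\lambda$ from two projections.

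\begin{theorem}\label{thm:ridge}
Let $0<\mu\le1$ and $0<\epsilon\le10^{-4}$. There is $c>0$, depending on $\mu$ and $\epsilon$, such that the following holds for all large even $d$ and every unit vector $\chi$. Let $x^*=(G^\top G+\mu I)^{-1}\chi$. A row-access algorithm with at most $cd^2$ bits, whose output is within $\epsilon$ of $x^*/\|x^*\|$ with probability at least $1/3$, must make at least
\[
\frac{d\log(1/\epsilon)}{3000\sqrt\mu}
\]
reads. The probability is over $G$ and the seed.
\end{theorem}

\begin{proof}
Suppose not. Then, along some sequence $d\to\infty$, there are such algorithms with $o(d^2)$ bits and at most $pd$ reads, where $p=\log(1/\epsilon)/(3000\sqrt\mu)$. Projecting onto the unit ball, we may assume that their outputs have norm at most $1$.

Let $f$ be $1/(x+\mu)$ normalized in $L^2(\nu)$. By \eqref{eq:mp}, $f(M)\chi-x^*/\|x^*\|\to0$ in probability. By \eqref{eq:resolvent}, $\mathrm{err}_q(f)=\rho^q$ and $\log(1/\rho)\le\sqrt\mu\le1$. Take $q=\lfloor\log(1/(2\epsilon))/\sqrt\mu\rfloor$, so that $\rho^q\ge2\epsilon$. Corollary~\ref{cor:f} gives
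\[
\frac{e^{-2q}}{12}\le\frac{(\rho^q-\epsilon)^2}{3}\le\sum_{k\ge q}\frac{(72p)^k}{k!}\le e^{-3q}\exp(72e^3p).
\]
Thus $72e^3p\ge q-\log12\ge\log(1/\epsilon)/(2\sqrt\mu)$. This contradicts the value of $p$, since $144e^3<3000$.
\end{proof}

An approximation of $x^*$ with relative error $\epsilon/2$ gives its direction to within $\epsilon$, so the theorem covers the usual notion of accuracy. Chebyshev iteration matches it up to a constant factor.

The vector $x^*$ solves a least squares problem with $2d$ examples: the rows of $G$ with label $0$, and the rows of $\sqrt\mu I$ with labels $\chi/\sqrt\mu$. Its normal equations have condition number $\kappa=\Theta(1/\mu)$. So in the read-only model of \cite{SSV}, least squares with $o(d^2)$ bits needs $\Omega(d\sqrt\kappa\log(1/\epsilon))$ reads, whereas $2d$ reads suffice with unbounded memory.

\begin{theorem}\label{thm:pcp}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\lambda\in(0,\frac12]$ and $\gamma\in(0,\frac14]$ satisfy $\gamma\sqrt\lambda\le\frac1{50}$, and let $0<\epsilon\le10^{-6}$. Put
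\[
T^*=\frac{n\log(1/\epsilon)}{\gamma\sqrt\lambda}.
\]
There is $c=c(\lambda,\gamma,\epsilon)>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] Every row-access algorithm with at most $cn^2$ bits that solves $(\lambda,\gamma,\epsilon)$-PCP in dimension $n$ makes at least $c_0T^*$ reads.
\item[(ii)] Applying a fixed polynomial in $A^\top A$ to $\chi$ solves the problem with at most $C_0T^*$ reads and $O(n\log n)$ bits.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By padding with at most five zero rows and columns, we may take $n=3d+2$ with $d$ even. Put $\sqrt\mu=50\gamma\sqrt\lambda$, and fix a unit vector $\chi\in\R^d$. Let $r=\sqrt{(1+\gamma)/(1-\gamma)}$ and $\alpha=(r-1/r)/\sqrt\mu$. Define
\[
N=\begin{pmatrix}G&\sqrt\mu I&0\\ \chi^\top&0&-\mu^{1/4}\end{pmatrix},\qquad
A_0=\begin{pmatrix}I&\alpha N\\0&I\end{pmatrix},\qquad
A_\pm=\sqrt{(1\pm\gamma)\lambda}\,A_0 .
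\]
The matrices $A_\pm$ are $n\times n$, and each of their rows depends on at most one row of $G$.

We first check that $A_\pm$ are valid inputs. We have $NN^\top\succeq\mu I$. By the singular value decomposition of $N$, each of its singular values $s\ge\sqrt\mu$ produces a pair of singular values $\sigma,1/\sigma$ of $A_0$ with $\sigma-1/\sigma=\alpha s$. Thus $\sigma\ge r$. The remaining singular values of $A_0$ equal $1$, with right singular space $\{0\}\times\ker N$. It follows that both $A_+$ and $A_-$ have the required gap, and that
\begin{equation}\label{eq:kernel}
P_{(A_+,\lambda)}-P_{(A_-,\lambda)}=\text{the orthogonal projector onto }\{0\}\times\ker N .
\end{equation}
With probability tending to one, $\|G\|\le3$. Then $\|N\|\le4$, and
\[
\|A_\pm\|\le\sqrt{(1+\gamma)\lambda}\,(1+4\alpha)\le\sqrt{5/8}+\frac{8}{50\sqrt{1-\gamma}}<1 .
\]

Now apply \eqref{eq:kernel} to the last coordinate vector. The kernel of $N$ consists of the vectors $(x,-Gx/\sqrt\mu,\mu^{-1/4}\chi^\top x)$. The $x$-component of the projection minimizes
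\[
\|x\|^2+\|Gx\|^2/\mu+(\mu^{-1/4}\chi^\top x-1)^2 .
\]
With $x^*$ as in Theorem~\ref{thm:ridge}, the minimizer is
\[
x=\frac{\mu^{3/4}x^*}{1+\sqrt\mu\,\chi^\top x^*}.
\]
By \eqref{eq:mp} and \eqref{eq:resolvent}, $\sqrt\mu\,\chi^\top x^*\to\sqrt\rho\le1$ and $\mu^{3/2}\|x^*\|^2\to(4+\mu)^{-1/2}\ge5^{-1/2}$. Hence $\|x\|\ge1/4$ with probability tending to one.

Suppose that a PCP algorithm uses $T$ reads and $S$ bits. Run it on $A_+$ and then on $A_-$, with independent seeds, and subtract the outputs. This takes at most $2T$ reads of $G$ and $2S$ bits. With probability at least $4/9-o(1)$ it yields $x$ to within $2\epsilon$, and hence $x^*/\|x^*\|$ to within $16\epsilon$. If $c$ is small enough, Theorem~\ref{thm:ridge} gives
\[
2T\ge\frac{d\log(1/(16\epsilon))}{150000\,\gamma\sqrt\lambda},
\]
which proves (i).

(ii) This construction is standard. For $\Delta,\epsilon'\in(0,1/2)$ there is an odd polynomial $g$ of degree $O(\Delta^{-1}\log(1/\epsilon'))$ with $|g(s)-\mathrm{sgn}(s)|\le\epsilon'$ for $\Delta\le|s|\le2$ \cite[Lemma 25]{GSLW}. Take $\Delta=\gamma\sqrt\lambda/2$ and $\epsilon'=\epsilon/2$, and let $s_0$ be the midpoint of $\sqrt{(1-\gamma)\lambda}$ and $\sqrt{(1+\gamma)\lambda}$. The function
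\[
1+\tfrac12\big(g(s-s_0)-g(s+s_0)\big)
\]
is even, so it is a polynomial in $s^2$. At every permitted singular value $s$ it is within $\epsilon/2$ of $\one(s^2\ge\lambda)$. Each product with $A^\top A$ takes one pass over the rows. The polynomial does not depend on $n$, so Horner's rule with $O(\log n)$ bits per number keeps the rounding error below $\epsilon/2$.
\end{proof}

The algorithm \texttt{PolyPCP} of \cite{FSS} uses $O\big(\frac1{\gamma\lambda}\log\frac1{\epsilon\gamma\lambda}\big)$ products with $A^\top A$. Within the range of Theorem~\ref{thm:pcp}, it is therefore optimal up to a constant factor when $\lambda$ is bounded below and $\epsilon\le\gamma$. For small $\lambda$, the strategy of \cite{FSS} switches to ridge regression. The theorem shows that a polynomial remains optimal there as well.

\section{Conclusion}\label{sec:conclusion}

With subquadratic memory, adaptive access to exact rows saves at most a constant factor over polynomials, both for PCP and for ridge regression on square matrices. Corollary~\ref{cor:f} reduces lower bounds for other matrix functions to approximation in $L^2(\nu)$.

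The results have three limits. First, the parameters are fixed before the dimension grows, and we have not estimated the constant $c$ in the memory bound. Second, the lower bounds concern square matrices; for very tall matrices, sampling does save passes \cite{JS}. Third, we charge for whole rows. For adaptive access to single entries, the list in \eqref{eq:list} would be too long for the union bound in Step 4, and our proof does not cover that model.

\begin{thebibliography}{99}\small
\bibitem{Abrahamson} K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{Ajtai} M. Ajtai. Determinism versus nondeterminism for linear time RAMs with memory restrictions. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{AL} Z. Allen-Zhu and Y. Li. Faster principal component regression and stable matrix Chebyshev approximation. \emph{ICML}, 2017.
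\bibitem{BSSV} P. Beame, M. Saks, X. Sun and E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. \emph{J. ACM} 50, 2003.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{CKL} D. Chakraborty, L. Kamma and K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. \emph{STOC}, 2018.
\bibitem{DKS} Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem{Dalzell} A. M. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086, 2024.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
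\bibitem{FSS} S. D. Farnham, L. Shen and B. W. Suter. Principal component projection with low-degree polynomials. arXiv:1902.08656, 2019.
\bibitem{FS} O. N. Feldheim and S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. \emph{Geom. Funct. Anal.} 20, 2010.
\bibitem{FMMS} R. Frostig, C. Musco, C. Musco and A. Sidford. Principal component projection without principal component analysis. \emph{ICML}, 2016.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838, 2018.
\bibitem{JS} Y. Jin and A. Sidford. Principal component projection and regression in nearly linear time through asymmetric SVRG. \emph{NeurIPS}, 2019.
\bibitem{MS} J. A. Mingo and R. Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{MMS} C. Musco, C. Musco and A. Sidford. Stability of the Lanczos method for matrix function approximation. \emph{SODA}, 2018.
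\bibitem{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{OpenAI} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
\bibitem{Shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{SSV} V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019. arXiv:1904.08544.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Vidick} T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. \emph{Chicago J. Theoret. Comput. Sci.}, 2012.
\end{thebibliography}

\end{document}
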